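# The Exact Error of High-Dimensional Clustering from a Nearest-Neighbor Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor graphs of high-dimensional data are strongly asymmetric, and this asymmetry has been proposed as a signal for clustering. We determine how much signal there is. For balanced Gaussian location-scale mixtures, we compute the asymptotically smallest mis-clustering rate of any procedure that sees only the sparse, unweighted, directed $k$-nearest-neighbor graph of $N$ observations. Under a scale difference, the answer jumps at $k=N^{1/3}$. Below this size, the graph is worth exactly $\frac29k\log(N/k)$ coordinates of the data, however large the dimension. Above it, for spherical components, the graph is worth all of them. One tuning-free, linear-time rule is optimal on both sides, and it is consistent for every fixed variance ratio other than one, even when $k=1$. The general formula also shows that asymmetry can destroy information: a variance ratio tending to one can hide a large mean separation from every method based on the sparse graph.

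## 1 Introduction

Many clustering procedures replace the data by a $k$-nearest-neighbor graph and never return to the coordinates. In high dimensions this graph is very uneven. A few hubs receive most of the edges [13, 15], and a concentrated component can attract the edges of a dispersed one [3, 7]. Chen and Lin [1] built a clustering method, NAC, on the second effect. They support it with a population-level calculation and with experiments in which the choice of $k$ matters greatly.

Their work raises a question about the graph itself. How accurately can the clusters be recovered from it, by any method, and how does the answer depend on $k$?

An example shows what can happen. Draw $N$ observations from an equal mixture of $\mathcal N_d(0,I)$ and $\mathcal N_d(\mu,bI)$, with $d=N$. Table 1 gives limits that follow from our results. In the last row, the means are $N^{0.3}$ standard deviations apart, and yet the sparse graph is useless. With the same means and $b=1$, the sparse graph gives vanishing error.

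**Table 1.** Limiting optimal mis-clustering rates.

| Setting | $\lvert\mu\rvert^2$ | $b-1$ | Full data | Graph, $2\le k\le N^{0.33}$ | Graph, $N^{0.34}\le k\le N^{0.99}$ |
|---|---|---|---|---|---|
| Scale differs | $0$ | $0.4$ | $0$ | $0$ | $0$ |
| Scale differs slightly | $0$ | $2N^{-0.4}$ | $0$ | $1/2$ | $0$ |
| Mean also differs | $N^{0.6}$ | $2N^{-0.4}$ | $0$ | $1/2$ | $0$ |

Sharp results for Gaussian clustering are available when the coordinates are observed [4, 12]. In fixed dimension, an unweighted neighbor graph with large enough $k$ determines the density and the geometry [8, 17]. In high dimensions, recovery has been studied for location mixtures observed through thresholded inner products [6, 10]. Closest to our setting, Chen [2] derives the local power of an edge-count two-sample test with observed labels, $k=1$ and $d\asymp\log N$. That work traces the scale signal to the small norm of the selected neighbor. None of these papers gives the optimal clustering error of the neighbor graph or the transition in $k$.

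Our main contribution is this error, including its constants, with lower bounds over all procedures and matching procedures that know none of the model parameters. We first describe what the graph records (Section 2). We then give the location-scale formula (Section 3) and study scale separation and the choice of $k$ (Section 4).

## 2 What a neighbor list records

Let $z_1,\dots,z_N$ be independent and uniform on $\{1,2\}$. Let $Y_1,\dots,Y_N$ be independent $\mathcal N_d(0,\Sigma)$ vectors, independent of the labels. Put
$$X_i=\mu_{z_i}+\sigma_{z_i}Y_i,\qquad(\mu_1,\sigma_1^2)=(0,1),\qquad(\mu_2,\sigma_2^2)=(\mu,b).$$
All parameters may depend on $N$. For a fixed constant $K$, we assume that the eigenvalues of $\Sigma$ lie in $[1/K,K]$, that $1\le b\le K$, and that $|\mu|^2\le Kd$.

The graph $G_k$ consists of the sets $S_i$ of indices of the $k$ Euclidean nearest neighbors of $X_i$. Its in-degrees are $D_j=\#\{i:j\in S_i\}$. The risk $\mathcal R(\hat z)$ of a clustering is its expected mis-clustering rate after optimal label switching. Let $\mathcal R_k^*$ be the infimum of the risk over all procedures that observe only $G_k$. These procedures may be randomized and may know $\mu,b,\Sigma$.

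Write $\ell=\log N$, $L=\log(N/k)$, $s=(\operatorname{tr}\Sigma^2)^{1/2}$, and
$$\varepsilon=b-1,\qquad\beta=\frac{\varepsilon\operatorname{tr}\Sigma}{s},\qquad\gamma=\frac{|\mu|^2}{s},\qquad\nu=\frac{(\mu^\top\Sigma\mu)^{1/2}}{s}.$$
Thus $\beta$ and $\gamma$ measure the scale and location gaps in units of the fluctuation of a squared distance. For a fixed $\eta>0$, we consider two ranges:

- **Sparse range:** $1\le k\le N^{1/3-\eta}$, and $d/k^2$ grows faster than every power of $\ell$.
- **Dense range:** $N^{1/3+\eta}\le k\le N^{1-\eta}$, and $d$ grows faster than every power of $\ell$.

Both dimension conditions hold if $d\ge N^{2/3}$.

A heuristic explains the division. Let $\mu=0$, and let $u_j\approx(\operatorname{tr}\Sigma-|Y_j|^2)/(\sqrt2s)$ measure how central observation $j$ is. As in the classical Gaussian limit for interpoint distances [13], observation $i$ ranks the members of cluster 1 approximately by
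$$\sqrt2u_j+2\sigma_{z_i}Z_{ij},$$
where the $Z_{ij}$ are standard normal.

When $b\approx1$, entering a list requires a value near $\sqrt{12L}$. A typical observation reaches this value with probability about $(k/N)^{3/2}$, so its in-degree is about $k^{3/2}N^{-1/2}$. Above $k=N^{1/3}$, the in-degree reveals its norm. Below that size, almost every in-degree is zero.

Outgoing edges remain informative. The neighbors of $i$ have centralities near $\{2L/(1+2\sigma_{z_i}^2)\}^{1/2}$, with fluctuations of order one. A dispersed observation therefore chooses less popular hubs than a concentrated observation does.

## 3 The optimal error on a sparse graph

Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. For two laws, let $\operatorname{err}(P,P')=\frac12\int\min(dP,dP')$ be their Bayes error with equal priors.

Put $\delta_1=\beta+\gamma$ and $\delta_2=\beta-\gamma$. Define $x_a$ and $\pi_a$ by
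$$\bar\Phi(x_a)+\bar\Phi\Big(x_a+\frac{\delta_a}{\sqrt6}\Big)=\frac{2k}{N-1},\qquad\pi_a=\frac{N-1}{2k}\bar\Phi(x_a).$$
The number $\pi_a$ approximates the probability that a neighbor of a point in cluster $a$ belongs to cluster 1. In the notation of [1], $\pi_1$ and $1-\pi_2$ correspond to $p_{11,k}$ and $p_{22,k}$. Finally, set
$$\Lambda^2=kL\Big(\frac{\varepsilon^2}9+\frac{4\nu^2}3\Big),\qquad
\Psi=\operatorname{err}\Big(\mathrm{Bin}(k,\pi_1)\otimes\mathcal N(0,1),\ \mathrm{Bin}(k,\pi_2)\otimes\mathcal N(\Lambda,1)\Big).$$
The binomial factor describes which cluster the neighbors come from. The normal factor describes where they lie within that cluster.

To attain $\Psi$, we fit a mixture to the lists by the minimum-distance method of Yatracos [18]. Let $\mathcal Q$ contain the probability vectors on $\{1,\dots,N\}$ that have at most $N/\ell^2$ nonzero entries, all multiples of $N^{-2}$. Write $q^k$ for the $k$-fold product of $q$. Let $\mathcal M$ contain the mixtures $(q_1^k+q_2^k)/2$ with $q_1,q_2\in\mathcal Q$, and let $\mathcal A$ contain the sets $\{M>M'\}$ with $M,M'\in\mathcal M$. Membership of a list in such a set does not depend on its order. Choose
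$$\hat M=\tfrac12(\hat q_1^k+\hat q_2^k)\in\arg\min_{M\in\mathcal M}\ \max_{B\in\mathcal A}\Big|M(B)-\frac1N\#\{i:S_i\in B\}\Big|.$$
The *list-mixture rule* assigns $i$ to cluster 1 exactly when $\hat q_1^k(S_i)>\hat q_2^k(S_i)$.

**Theorem 3.1 (Optimal error).** *In the sparse range, suppose that $b\to1$, and that for each $N$ either $\beta+\gamma\le\ell^2$ or $|\beta-\gamma|\ge\ell$. Then $\mathcal R_k^*\ge\Psi-o(1)$. If $k\ge2$, then*
$$\mathcal R_k^*=\Psi+o(1),$$
*and the list-mixture rule attains this risk.*

The proof is in Appendix B. The condition on $\beta$ and $\gamma$ always holds for pure location and for pure scale. It excludes only a thin strip around the boundary $\beta=\gamma$ between symmetric and asymmetric neighbor patterns, a boundary already present in [7].

For illustration, let $b=1$, fix $k\ge2$, and suppose that $\gamma\sqrt{L/3}\to\lambda\in(0,\infty)$. The optimal error tends to that of a majority of $k$ independent votes, each correct with probability $1/(1+e^{-\lambda})$, with ties broken at random. This is below $1/2$ for every $\lambda>0$. In a stochastic block model of bounded average degree, by contrast, a weak enough signal cannot be used at all [11]. The difference comes from the hubs, which recur in so many lists that their roles can be learned without labels.

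## 4 Scale separation and the choice of graph size

For scale separation, a much simpler procedure is optimal. Define
$$T_i=\sum_{j\in S_i}\log(1+D_j).$$
The *degree rule* orders the vertices by $D_i$, breaks ties by $T_i$ and then arbitrarily, and splits the order in half. It takes $O(Nk)$ operations.

**Theorem 4.1 (Transition at $N^{1/3}$).** *Let $\mu=0$ and $1\le b\le K$.*

*(i) In the sparse range, including $k=1$,*
$$\mathcal R_k^*=\Phi\Big(-\frac{\varepsilon\sqrt{kL}}6\Big)+o(1),$$
*and the degree rule attains this risk.*

*(ii) In the dense range, the degree rule has risk $\Phi(-\beta/\sqrt8)+o(1)$. Every procedure, even one that observes $X_1,\dots,X_N$, has risk at least $\Phi(-\varepsilon\sqrt{d/8})-o(1)$. In particular, if $\Sigma$ is a multiple of the identity, then*
$$\mathcal R_k^*=\Phi\big(-\varepsilon\sqrt{d/8}\big)+o(1).$$

The results of this section are proved in Appendix C. The error in (i) is the full-data Bayes error with $d$ replaced by $2kL/9$. For every admissible $\Sigma$, consistent clustering is possible in the sparse range if and only if $\varepsilon^2kL\to\infty$. In the dense range it is possible if and only if $\varepsilon^2d\to\infty$. For the covariance $\Sigma_{ij}=0.1^{|i-j|}$ used in [1], the two arguments of $\Phi$ in (ii) differ by about one percent.

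The same transition determines whether a scale difference conceals a location difference.

**Corollary 4.2 (Masking).** *Let $\Sigma=I$, $\ell\sqrt d\le|\mu|^2=o(d)$, and $b=1+2|\mu|^2/d$. In the sparse range with $k\ge2$,*
$$\mathcal R_k^*=\Phi\Big(-|\mu|\sqrt{\frac{kL}{3d}}\Big)+o(1),$$
*whereas replacing $b$ by $1$ would give $\mathcal R_k^*\to0$. In the dense range, with $b=1+2|\mu|^2/d$, the degree rule has risk tending to zero.*

The asymmetry statistic $Z_d$ of NAC does not extract the information in Theorem 4.1. This statistic is the absolute permutation-standardized difference of the two within-cluster edge counts. On the observed graph, maximizing it splits off a vanishing fraction of the vertices.

**Proposition 4.3 (The edge-count contrast).** *Let $\mu=0$ and $k\le N^{1-\eta}$, and let $d$ grow faster than every power of $\ell$. Every maximizer of $Z_d$ has a cluster of size $o_P(N)$. Its risk therefore tends to $1/2$.*

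This proposition does not address NAC's other statistic, or graphs with $k$ proportional to $N$.

## 5 Conclusion

Nearest-neighbor asymmetry carries scale information in two ways. Above $k=N^{1/3}$, an observation's own in-degree measures its distance from the center. Below that size, only its choice of hubs remains, and Theorem 3.1 gives the exact value of that choice.

The results concern balanced Gaussian mixtures and are asymptotic; some error terms decay only logarithmically. The list-mixture rule is not a polynomial-time algorithm. We have not determined the optimal error in the window $k=N^{1/3+o(1)}$, in the excluded strip, or for general location-scale mixtures in the dense range.

## References

1. H. Chen and X. Lin. High-dimensional clustering via nearest-neighbor asymmetry. arXiv:2305.00578.
2. H. Chen. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.
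3. H. Chen and J. H. Friedman. A new graph-based two-sample test for multivariate and object data. *JASA*, 2017.
4. X. Chen and A. Y. Zhang. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.
5. V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 2015.
6. M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
7. P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *JRSS B*, 2005.
8. T. Hashimoto, Y. Sun and T. Jaakkola. Metric recovery from directed unweighted graphs. *AISTATS*, 2015.
9. L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 1960.
10. S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. Preprint, 2023.
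11. E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
12. M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
13. C. M. Newman, Y. Rinott and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 1983.
14. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
15. M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
16. R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
17. U. von Luxburg and M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. *NeurIPS*, 2013.
18. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
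19. A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.
20. D. Zhao and X. Tang. Homophilic clustering by locally asymmetric geometry. arXiv:1407.1352.

## Appendix A: Neighbor lists as independent draws

Put $n=N-1$. Throughout, $k\le N^{1-\eta}$, so $L\asymp\ell$, and $d$ grows faster than every power of $\ell$. We use the following conventions.

- Constants $c,C>0$ depend only on $K$ and $\eta$. The notation $\tilde O$ hides a fixed power of $\ell$.
- An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. Such events may be intersected over all pairs of vertices.
- For measures, $\|\cdot\|$ is the $L^1$ norm, and closeness of laws refers to this norm.
- Each list is given an independent uniformly random order. Conditioning on an observation includes its label.
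- We pass to subsequences whenever convenient.

The normal hazard $\Phi'/\bar\Phi$ is increasing and 1-Lipschitz, and lies between $x$ and $x+1$ for $x\ge0$. We also use the standard Gaussian tail bounds. A centered quadratic or bilinear form in the $Y_i$ with bounded operator norm is at most $c\ell\sqrt d$ in absolute value w.o.p., and $|\langle x,Y_i\rangle|\le c\ell|x|$ w.o.p., for any fixed $c>0$ and deterministic $x$.

### A.1 Reduction to normal features

**Lemma A.1.** *Fix $x\ne0$, let $Y\sim\mathcal N_d(0,\Sigma)$, and put $w=\langle x,Y\rangle/(x^\top\Sigma x)^{1/2}$. There is a standard normal function $u$ of $Y$, independent of $w$, such that w.o.p., uniformly in $x$,*
$$u=\frac{\operatorname{tr}\Sigma-|Y|^2}{\sqrt2s}+\tilde O(d^{-1/2}).$$

*Proof.* Write $Y=Y^\perp+wy$, where $y=\Sigma x/(x^\top\Sigma x)^{1/2}$. Then $Y^\perp$ is independent of $w$, $|y|^2\le K$, and $|Y|^2-|Y^\perp|^2=\tilde O(1)$ w.o.p.

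By eigenvalue interlacing, $|Y^\perp|^2$ is a sum of $d-1$ independent $\chi_1^2$ variables with weights in $[1/K,K]$. Its mean is $\operatorname{tr}\Sigma+O(1)$ and its variance is $2s^2+O(1)$. For its standardization $W$, Cramér's moderate-deviation theorem [14, Chapter VIII] gives
$$\mathbb P(\pm W>t)=\bar\Phi(t)\{1+O((1+t^3)/\sqrt d)\},\qquad0\le t\le\ell.$$
Take $u$ to be the normal quantile transform of $-W$. ∎

Apply the lemma to $Y_j$ with $x=\mu$, or with any fixed nonzero $x$ if $\mu=0$. This gives i.i.d. *features* $\xi_j=(z_j,u_j,w_j)$ with independent components.

We define penalties $\Delta_{az}$ in three regimes. Where two regimes overlap, either may be used.

- **(W) Weak:** $\beta+\gamma\le\ell^2$. Set $\min_z\Delta_{az}=0$ and $\Delta_{a2}-\Delta_{a1}=\delta_a$.
- **(A) Asymmetric:** $\beta-\gamma\ge\ell$. Set $\Delta_{a1}=0$ and $\Delta_{a2}=\infty$.
- **(S) Separated:** $\gamma-\beta\ge\ell$. Set $\Delta_{aa}=0$ and $\Delta_{az}=\infty$ for $z\ne a$.

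Put $(\nu_a,v_a)=(0,2)$, except that $(\nu_2,v_2)=(\nu,2\sqrt b)$ in (A). With $Z$ an independent standard normal variable, define
$$\alpha_a(\xi)=-\Delta_{az}+\sqrt2u+2\nu_aw,\qquad V_a=\alpha_a(\xi)+v_aZ,\qquad\omega_a^2=2+4\nu_a^2+v_a^2.$$
Let $t_a$ solve $\mathbb P(V_a>t_a)=k/n$. The tail of $V_a$ lies between $\frac12\bar\Phi(t/\omega_a)$ and $\bar\Phi(t/\omega_a)$, so $t_a\sim\omega_a\sqrt{2L}$. Its hazard is at least $c\sqrt\ell$ on $[t_a-1,\infty)$, because this holds for each normal component.

**Lemma A.2.** *In each regime there are affinities*
$$A_{ij}=\alpha_a(\xi_j)+e_{aj}+v_a\langle Y_i,y_{aj}\rangle/s,\qquad a=z_i,\tag{1}$$
*where $e_{aj}$ and $y_{aj}$ are functions of observation $j$, such that the following hold w.o.p.*

*(a) The list $S_i$ consists of the indices of the $k$ largest $A_{ij}$, $j\ne i$.*

*(b) We have $e_{aj}=\tilde O(d^{-1/4})$ and $y_{aj}^\top\Sigma y_{al}/s^2=\mathbf 1\{j=l\}+\tilde O(d^{-1/2})$.*

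*(c) The $A_{ij}$ are within $\tilde O(d^{-1/4})$ of variables that, given observation $i$, are independent copies of $V_a$. Infinite values agree.*

*(d) With $\zeta=C(\log\ell)/\sqrt\ell$, the $k$th largest $A_{ij}$ is at least $t_a-\zeta$. In the dense range it is also at most $t_a+\zeta$.*

*Proof.* Expand the squared distance. W.o.p., $|X_i-X_j|^2/s$ is within $\ell/3$ of $\delta_a\mathbf 1\{z_j=2\}$ plus a term not depending on $j$. Each cluster has more than $k$ members w.o.p. Hence candidates with infinite penalty are not chosen.

The remaining candidates are ranked by
$$\{\operatorname{tr}\Sigma-|X_j-\mu_a|^2+2\sigma_a\langle Y_i,X_j-\mu_a\rangle\}/s.$$
In (A) and (S), an increasing affine transformation and Lemma A.1 give (1) with $y_{aj}=Y_j$. In (W), take $y_{aj}=\sigma_a(X_j-\mu_a)$ and use $\varepsilon=\tilde O(d^{-1/2})$ and $|\mu|^2=\tilde O(d^{1/2})$. The Gaussian tail bounds then give (a) and (b).

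For (c), let $x=X_i$ in (A) and $x=Y_i$ otherwise. W.o.p.,
$$A_{ij}=-\Delta_{az_j}+\frac{\operatorname{tr}\Sigma-|Y_j|^2+2\langle x,Y_j\rangle}{s}+\tilde O(d^{-1/4}),$$
and $4x^\top\Sigma x/s^2=4\nu_a^2+v_a^2+\tilde O(d^{-1/2})$. Apply Lemma A.1 conditionally on $x$.

For $C$ large, the hazard bound shows that the expected number of copies in (c) above $t_a-\zeta/2$ is at least $k\ell^2$. The expected number above $t_a+\zeta/2$ is at most $k/\ell^2$. Chernoff's inequality gives (d). ∎

Define the hub set $\mathcal H=\{j:u_j>\ell^{1/4}\}$. W.o.p., $k<|\mathcal H|\le N/\ell^2$.

Suppose that $\nu_a\to0$. If $j\notin\mathcal H$ and $|w_j|\le3\sqrt\ell$, then $\alpha_a(\xi_j)\le o(\sqrt\ell)$. The condition on $w_j$ fails with probability at most $N^{-4}$. Conditioning on observation $j$ in (1), and using (b) and (d), we obtain
$$\mathbb P(j\in S_i,\ j\notin\mathcal H\mid z_i=a)\le(k/N)^{1+2/v_a^2-o(1)}.\tag{2}$$

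### A.2 A comparison bound for the largest coordinates

The next lemma combines Gaussian interpolation, as used in [5], with censoring. Censoring makes the bound depend on the number of selected coordinates, with only a logarithmic dependence on the total number.

**Lemma A.3.** *Let $k<m\le N$, and let $V\sim\mathcal N_m(h,\Gamma)$ and $V'\sim\mathcal N_m(h',I)$. Suppose that $\max_{j,l}|\Gamma_{jl}-I_{jl}|\le\kappa\le1/4$ and $\max_j|h_j-h'_j|\le e\le1$. The laws of the index sets of their $k$ largest coordinates differ by at most*
$$\tilde O(k\kappa+\sqrt k\,e)+O(1/N).$$

*Proof.* Let $f$ be the indicator of an event determined by the index set. Put $M=\Gamma-I$. For independent $W\sim\mathcal N(0,\Gamma)$ and $Z\sim\mathcal N(0,I)$, set
$$V_\theta=h'+\theta(h-h')+\sqrt\theta\,W+\sqrt{1-\theta}\,Z.$$
For $\theta<1$, the heat equation expresses the derivative in $\theta$ through first and second derivatives in the mean. Placing these derivatives on the density of $Z$ gives
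$$\frac d{d\theta}\mathbb Ef(V_\theta)=\mathbb E[f(V_\theta)\Pi],\qquad
\Pi=\frac{(h-h')^\top Z}{\sqrt{1-\theta}}+\frac{Z^\top MZ-\operatorname{tr}M}{2(1-\theta)}.$$

Let $\theta\le1-N^{-8}$, and condition on $W$. Choose a level, possibly $-\infty$, whose exceedance probabilities $p_j$ sum to $\min(m,k\ell^2)$. Let $\mathcal F$ record the coordinates of $V_\theta$ censored from below at that level.

W.o.p., at least $k$ coordinates exceed the level, and then $\mathcal F$ determines $f$. Since $\mathbb E\Pi^2$ is polynomially bounded, $|\mathbb E[f\Pi]|$ is at most the $L^2$ norm of $\mathbb E[\Pi\mid\mathcal F]$, plus $O(1/N)$.

Let $U_j$ be $Z_j$ or $Z_j^2-1$, and let $I_j$ be the exceedance event of coordinate $j$. If $p_j\le1/2$, then $\mathbb EU_j=0$ and Cauchy–Schwarz give
$$\operatorname{Var}\mathbb E[U_j\mid\mathcal F]=\mathbb E[U_j^2;I_j]+\frac{\mathbb E[U_j;I_j]^2}{1-p_j}\le2\mathbb E[U_j^2;I_j]\le2\ell^4p_j+N^{-2}.$$
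If $p_j>1/2$, the variance is at most $4p_j$. These variances therefore sum to $\tilde O(k)$.

The conditional expectations are centered and independent across $j$, and $\mathbb E[Z_jZ_l\mid\mathcal F]$ factorizes for $j\ne l$. By orthogonality, the linear, diagonal and off-diagonal terms together have $L^2$ norm at most
$$\tilde O(\sqrt k\,e+\sqrt k\,\kappa+k\kappa)/(1-\theta).$$
Integrating over $\theta\le1-N^{-8}$ costs one more logarithm.

At the upper endpoint, each coordinate of $V_\theta-V_1$ is $\tilde O(N^{-4})$ w.o.p. The difference of any two coordinates of $V_1$ has variance at least one. Hence all gaps exceed $N^{-3}$ except with probability $O(1/N)$, and on that event the two index sets agree. ∎

### A.3 The law of a list

Put $p_{a,t}(\xi)=\bar\Phi((t-\alpha_a(\xi))/v_a)$ and $p_a=p_{a,t_a}$. Let $Q_a$ be the law of $\xi$ given $V_a>t_a$. Its density with respect to the law of $\xi$ is $np_a/k$. For a fixed vertex $i$, let $q_a$ be the probability vector on $\{j\ne i\}$ proportional to $p_a(\xi_j)$.

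**Lemma A.4.** *In the sparse range and in any of the three regimes, suppose that $\nu_2\to0$.*

*(a) Given $z_i=a$ and all the other observations, the law of $S_i$ is within $o_P(1)$ of $q_a^k$.*

*(b) We have $\mathbb E\operatorname{err}(q_1^k,q_2^k)=\operatorname{err}(Q_1^k,Q_2^k)+o(1)$.*

*(c) For $i\ne i'$, given $z_i=a$ and $z_{i'}=a'$, the joint law of the features in $S_i$ and $S_{i'}$ is within $o(1)$ of $Q_a^k\otimes Q_{a'}^k$.*

*Proof.* **Independent noise.** Given the other observations, the finite entries of (1) are jointly Gaussian. By Lemmas A.2 and A.3, we may replace them by $V_j=\alpha_a(\xi_j)+v_aZ_j$ with independent $Z_j$. The cost is
$$\tilde O(kd^{-1/2}+\sqrt k\,d^{-1/4})+O(1/N)=o(1).$$

**Poisson approximation.** Let $r=(2+4\nu_a^2)/\omega_a^2\le1/3+o(1)$. Take two copies $V,V'$ of $V_a$ with the same $\xi$ and independent noise. Given the label, their average has nonpositive mean and variance $\omega_a^2(1+r)/2$. Therefore
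$$n\mathbb Ep_{a,t_a-1}(\xi)^2\le n\mathbb P\Big(\frac{V+V'}2>t_a-1\Big)\le N(k/N)^{3/2-o(1)}\to0.\tag{3}$$
In particular,
$$\sum_jp_a(\xi_j)=k+o_P(1),\qquad\sum_jp_a(\xi_j)^2=o_P(1).\tag{4}$$

A Bernoulli variable of mean $p$ can be coupled to a Poisson variable of mean $p$ with failure probability at most $p^2$ [9]. By (3), we may therefore replace $\{(j,V_j):V_j>t_a-1\}$, conditionally on the features, by a Poisson process with the same intensity.

Let $\tau$ be its $(k+1)$st highest level. With probability tending to one, $\tau$ exists and equals the corresponding order statistic of the i.i.d. variables $V_j$. The tail probability at that order statistic has law $\mathrm{Beta}(k+1,n-k)$, so its logarithm is $\log(k/n)+O_P(k^{-1/2})$. The hazard bound gives
$$|\tau-t_a|=O_P((k\ell)^{-1/2}).\tag{5}$$
Given $\tau$ and the features, the indices of the $k$ higher Poisson points are i.i.d. with weights proportional to $p_{a,\tau}(\xi_j)$.

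**Removing the random level.** Given a label with finite penalty, Gaussian regression gives
$$\alpha_a(\xi)-rt_a=r(V_a-t_a)-(1-r)\Delta_{az}+Z',$$
where $Z'$ is centered normal, has bounded variance, and is independent of $V_a$. Under the condition $V_a>t_a$, the overshoot has exponential tails of rate at least $c\sqrt\ell$. Also $Q_a(z)\le e^{-c\sqrt\ell\,\Delta_{az}}$. Hence $e^{|\alpha_a-rt_a|}$ has bounded mean under $Q_a$. By (4) and Markov's inequality, its mean under $q_a$ is $O_P(1)$.

Because the normal hazard is 1-Lipschitz, $\log(p_{a,\tau}/p_a)$ is a function of $\alpha_a$ with Lipschitz constant at most $|\tau-t_a|$. Subtract its value at $rt_a$, and use $|e^x-1|\le|x|e^{|x|}$. The chi-square divergence of the normalized weights at $\tau$ from $q_a$ is then
$$O_P(|\tau-t_a|^2)=O_P(1/(k\ell)).$$
The $k$-fold products are therefore within $o_P(1)$. This proves (a).

**Averaging over features.** Give each tuple of distinct indices the weight $k^{-k}\prod_{l=1}^kp_a(\xi_{j_l})$, and give the other tuples weight zero. By (4), $(\sum_jp_a(\xi_j)/k)^k\to1$ in probability, and repeated indices have $q_a^k$-probability $o_P(1)$. This measure is thus within $o_P(1)$ of $q_a^k$.

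Its expected total mass is $n(n-1)\cdots(n-k+1)/n^k\to1$. By Scheffé's lemma the total mass converges to one in $L^1$, so the approximation also holds in expectation. Take the minimum of the weights for $a=1,2$, sum over tuples, and integrate the independent features. This proves (b).

For (c), remove $i'$ from the candidates of $i$, and remove $i$ from those of $i'$. This changes a list with probability at most $2k/n$. The two lists are now conditionally independent given the remaining observations. Apply (a), and repeat the averaging argument with $2k$ distinct indices. ∎

## Appendix B: Proof of Theorem 3.1

In (A), we have $\nu^2\le K\gamma/s\le K\beta/s=O(\varepsilon)$. Thus $\nu_a\to0$ and $v_a\to2$ in every regime, and Lemma A.4 applies. Summing (2) gives
$$\mathbb P(S_i\not\subset\mathcal H)\to0,\qquad\mathbb P(D_i>0)\to0.\tag{6}$$
We first evaluate $\operatorname{err}(Q_1^k,Q_2^k)$. We then show that it is the optimal risk.

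### B.1 The testing error

We claim that
$$\operatorname{err}(Q_1^k,Q_2^k)=\Psi+o(1).\tag{7}$$

**Regime (S).** The laws $Q_1,Q_2$ are mutually singular, while $k(1-\pi_1)\to0$ and $k\pi_2\to0$. Both sides of (7) tend to zero.

**Regime (W).** Here $\Lambda^2=\tilde O(k/\sqrt d)\to0$. Put $\pi_{a1}=\pi_a$ and $\pi_{a2}=1-\pi_a$. Under $Q_a$, the label is $z$ with probability $\pi_{az}$, and $w$ is uninformative. Given the label,
$$u=J/\sqrt3+\sqrt{2/3}\,Z.$$
Here $J$ is independent of $Z$ and is standard normal conditioned to exceed $x_{az}=\bar\Phi^{-1}(2k\pi_{az}/n)$.

The normal hazard is increasing, so the quantile coupling of the two versions of $J$ moves them by at most
$$|x_{1z}-x_{2z}|\le C\ell^{-1/2}|\log(\pi_{1z}/\pi_{2z})|.$$
By joint convexity, the squared Hellinger distance between the two laws of $u$ is at most $C\ell^{-1}\log^2(\pi_{1z}/\pi_{2z})$.

For each $z$, replace the law of $u$ under the hypothesis with smaller $\pi_{az}$ by its law under the other hypothesis. In squared Hellinger distance, this changes each $Q_a$ by at most
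$$\frac C\ell\sum_z\min(\pi_{1z},\pi_{2z})\log^2\frac{\pi_{1z}}{\pi_{2z}}\le\frac{4C}\ell H^2,\qquad H^2=\sum_z(\sqrt{\pi_{1z}}-\sqrt{\pi_{2z}})^2.$$
After the replacement, the binomial label count is sufficient. If $kH^2$ is bounded, the replacement changes the product laws by $o(1)$. If $kH^2\to\infty$, the count alone has vanishing error. In either case (7) follows.

**Regime (A).** Now $k(1-\pi_a)\to0$, so $\Psi=\Phi(-\Lambda/2)+o(1)$. Let $t=\bar\Phi^{-1}(2k/n)\sim\sqrt{2L}$, and let $J$ be standard normal conditioned to exceed $t$. Under $Q_a$, we may represent
$$(u,w)\mid J\sim\mathcal N_2(\varrho_aJ,\ C_a),\qquad\varrho_a=\frac{(\sqrt2,2\nu_a)^\top}{\omega_a},\qquad C_a=I-\varrho_a\varrho_a^\top.$$
We have $C_1=\operatorname{diag}(2/3,1)$ and
$$\varrho_2-\varrho_1=\Big(-\frac\varepsilon{3\sqrt3},\frac{2\nu}{\sqrt6}\Big)^\top+O(\varepsilon^2+\nu^2).$$
It follows that
$$kt^2(\varrho_2-\varrho_1)^\top C_1^{-1}(\varrho_2-\varrho_1)\sim\Lambda^2.$$

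Project the sum of the $k$ feature vectors onto $C_1^{-1}(\varrho_2-\varrho_1)$, and threshold midway between the two means. Since $\mathbb EJ\sim t$ and $\operatorname{Var}J\to0$, this test has error $\Phi(-\Lambda/2)+o(1)$.

For the reverse bound, we may assume that $\Lambda$ is bounded. Reveal $J_1,\dots,J_k$, whose law does not depend on $a$. Replacing $C_2$ by $C_1$ costs $O(k(\varepsilon^2+\nu^2))=O(1/\ell)$ in Kullback–Leibler divergence. What remains is a Gaussian shift of size $\Lambda+o_P(1)$, because $\sum_lJ_l^2/(kt^2)\to1$ in probability. This proves (7).

### B.2 Lower bound

We use the standard reduction to one vertex (see, for example, [19]), with a randomization to handle label switching.

Given a procedure $\hat z$, let $\chi_j=1$ if $\hat z_j=z_j$, and $\chi_j=-1$ otherwise. Let $\Theta$ be independent and uniform on $[-\sqrt N,\sqrt N]$. Define $\tilde z_i=\hat z_i$ if $\sum_{j\ne i}\chi_j>\Theta$, and give $\tilde z_i$ the opposite label otherwise.

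Except with probability at most $N^{-1/2}$, all vertices use the same orientation. Its error rate is then within $N^{-1/2}$ of that of the better orientation. Hence
$$\mathcal R(\hat z)\ge\frac1N\sum_i\mathbb P(\tilde z_i\ne z_i)-o(1).\tag{8}$$

The guess $\tilde z_i$ uses only the graph, the other labels and independent randomness. When $D_i=0$, every other list can be computed without observation $i$. By (6), the guess therefore agrees with probability $1-o(1)$ with a randomized function of $S_i$ and the other observations. By Lemma A.4(a), (b) and (7), its error is at least $\Psi-o(1)$, uniformly in $i$ and in the procedure.

### B.3 Upper bound

**Conditional independence.** For $i\notin\mathcal H$, let $S_i^0$ list the $k$ nearest observations in $\mathcal H$. By (6), all but $o_P(N)$ vertices lie outside $\mathcal H$ and satisfy $S_i=S_i^0$.

Condition on $\mathcal H$ and its observations. The pairs $(z_i,S_i^0)$, $i\notin\mathcal H$, are then exactly i.i.d. Their labels are uniform, because $u_i$ is independent of $z_i$. Let $P_a$ be the conditional law of $S_i^0$ given $z_i=a$. Let $\bar q_a$ be the probability vector on $\mathcal H$ proportional to $p_a(\xi_j)$.

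Lemma A.4(a) and (6) give $q_a(\mathcal H)^k\to1$ in probability. Conditioning on $i\notin\mathcal H$ changes the law of observation $i$ by $o(1)$. Consequently,
$$\|P_a-\bar q_a^k\|=o_P(1),\qquad\mathbb E\operatorname{err}(\bar q_1^k,\bar q_2^k)=\Psi+o(1).\tag{9}$$

**Estimating the mixture.** We have $\log|\mathcal A|=O(N/\ell)=o(N)$. Hoeffding's inequality, a union bound and (9) give
$$\max_{a}\max_{B\in\mathcal A}\Big|\frac1N\#\{i:z_i=a,\ S_i\in B\}-\frac12\bar q_a^k(B)\Big|=o_P(1).\tag{10}$$
Put $\bar M=(\bar q_1^k+\bar q_2^k)/2$. Rounding the two probability vectors gives $M_0\in\mathcal M$ with $\|M_0-\bar M\|=O(k/N)$.

By (10), the fitting criterion is $o_P(1)$ at $M_0$, and hence also at $\hat M$. Evaluating both on $\{\hat M>M_0\}$ shows that $\|\hat M-\bar M\|=o_P(1)$.

**Identifying the components.** We compare two halves of a list. The use of repeated draws to identify mixture components is classical; see [16].

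Let $h=\lfloor k/2\rfloor\ge1$ and $F=(\bar q_1^h-\bar q_2^h)/2$, and define $\hat F$ in the same way. If $\bar M_h$ denotes the marginal of $\bar M$ on $h$ coordinates, then
$$\bar M_{2h}=\bar M_h\otimes\bar M_h+F\otimes F.$$
The same identity holds for $\hat M$. Therefore $\|\hat F\otimes\hat F-F\otimes F\|\le3\|\hat M-\bar M\|$.

Put $F_\pm=\hat F\pm F$. Integrating against $f\otimes f$, where $|f|\le1$, gives
$$|F_+(f)F_-(f)|\le3\|\hat M-\bar M\|.$$
There is such an $f$ with $|F_\pm(f)|\ge\|F_\pm\|/3$ for both signs: if neither $\operatorname{sign}F_+$ nor $\operatorname{sign}F_-$ works, their average does. Hence $\min(\|F_+\|,\|F_-\|)=o_P(1)$.

After a possible label switch, it follows that $\|\hat q_a^h-\bar q_a^h\|=o_P(1)$ for both $a$. Since $k\le3h$, the same holds for the $k$-fold products.

The decision set $\{\hat q_1^k>\hat q_2^k\}$ belongs to $\mathcal A$. By (10), the mis-clustering rate is at most $\operatorname{err}(\bar q_1^k,\bar q_2^k)+o_P(1)$. Taking expectations and using (9) completes the proof. ∎

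## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1(i)

Assume that $\varepsilon\sqrt{kL}\to\lambda\in[0,\infty]$. For finite $\lambda$, Theorem 3.1 gives the lower bound, because $\pi_1=\pi_2$ and $\Lambda\to\lambda/3$. For $\lambda=\infty$ the lower bound is trivial. For $\lambda=0$ the upper bound is trivial.

Let $\lambda>0$. Then $\beta\asymp\varepsilon\sqrt d$ eventually exceeds $\ell$, so we use regime (A). Put
$$t=\bar\Phi^{-1}(2k/n),\qquad\rho_a=(1+2\sigma_a^2)^{-1/2},\qquad\bar\rho_a=(1-\rho_a^2)^{1/2},$$
$$p(u)=\frac12\sum_a\bar\Phi\Big(\frac{t-\rho_au}{\bar\rho_a}\Big),\qquad g(u)=\log(1+np(u)).$$
For all $x$, we have $\Phi'(x)\le C\sqrt\ell\,(\bar\Phi(x)+1/n)$. Thus $g$ is increasing and $C\sqrt\ell$-Lipschitz.

**Degrees estimate centralities.** Consider the auxiliary graph with an edge $i\to j$ whenever $A_{ij}>t_{z_i}$. Given observation $i$, its out-degree $K_i$ is binomial. By Lemma A.2(c), the mean is $k\{1+\tilde O(d^{-1/4})\}$ w.o.p.

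Given observation $j$ with $z_j=1$, its in-degree $D_j'$ is also binomial. By (1), the mean is $np(u_j)\{1+\tilde O(d^{-1/4})\}$ w.o.p. Both relative errors are $o(k^{-1/2})$, and $n\mathbb Ep(u_j)=2k$.

The true and auxiliary lists of each vertex are nested w.o.p., so $\sum_j|D_j-D_j'|\le\sum_i|K_i-k|$. The binomial variance bound now gives
$$\mathbb E\sum_{j:z_j=1}|D_j-np(u_j)|=O(N\sqrt k).\tag{11}$$

By Lemma A.2(d) and Chernoff's inequality, w.o.p. every $j$ in cluster 1 satisfies $1+D_j\le\ell^3\{1+np(u_j+\zeta)\}$. Hence $\log(1+D_j)\le g(u_j)+C\log\ell$.

For $x,y>0$ and $R\ge0$ with $\log(x/y)\le R$, we have $x|\log(x/y)|\le(1+R)|x-y|$. Apply this with $x=1+D_j$ and $y=1+np(u_j)$. Writing $T_i'=\sum_{j\in S_i}g(u_j)$, we obtain from (11)
$$\sum_i|T_i-T_i'|\le\sum_jD_j|\log(1+D_j)-g(u_j)|=O_P(N\sqrt k\log\ell).$$
Thus, for all but $o_P(N)$ vertices,
$$|T_i-T_i'|\le\sqrt k\,\ell^{1/4}=o(\sqrt{kL}).\tag{12}$$

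**The law of the score.** By Lemma A.4(c), given $z_i=a$, the law of $T_i'$ is within $o(1)$ of that of a sum of $k$ independent copies of $g(U_a)$, where
$$U_a=\rho_aJ+\bar\rho_aZ.$$
Here $J$ is standard normal conditioned to exceed $t$, so $J-t=O(1/t)$ in $L^2$. Scores at distinct vertices are asymptotically independent. Put $m_a=\mathbb Eg(U_a)$. The Lipschitz bound gives $\operatorname{Var}g(U_a)=O(\ell)$.

Fix $R>0$ and consider the interval $[\rho_2t-R,\rho_1t+R]$. On it,
$$np(u)\ge\tfrac n2\bar\Phi(\bar\rho_2t+O(1))\to\infty,$$
because $\bar\rho_2$ is bounded away from one. Moreover, $p'/p$ is a weighted average of
$$\frac{\rho_a}{\bar\rho_a}\,\frac{\Phi'}{\bar\Phi}\Big(\frac{t-\rho_au}{\bar\rho_a}\Big),\qquad a=1,2.$$
Therefore $g'\ge ct$ on this interval. If $\varepsilon\to0$, then $g'\sim\rho_1t$ uniformly on it.

**The case $\lambda<\infty$.** Use the same $J$ and $Z$ for both values of $a$. The derivative estimate, the Lipschitz bound and dominated convergence give
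$$\frac{g(U_a)-m_a}{\rho_1\bar\rho_1t}-Z\to0\ \text{ in }L^2,\qquad m_1-m_2\sim\rho_1(\rho_1-\rho_2)t^2.$$
Hence $(T_i'-km_a)/(\rho_1\bar\rho_1t\sqrt k)$ is asymptotically standard normal, also for bounded $k$. Since $\rho_1-\rho_2\sim\varepsilon/(3\sqrt3)$, the standardized separation of the two means is asymptotic to
$$\sqrt k\,t(\rho_1-\rho_2)/\bar\rho_1\to\lambda/3.$$

Asymptotic pairwise independence and Chebyshev's inequality give convergence of the empirical distribution of the standardized scores within each cluster. By (12), the same limits hold for $T_i$. By (6), only $o_P(N)$ vertices have positive in-degree. The degree rule thus splits asymptotically at the midpoint of the two normal means, and its risk tends to $\Phi(-\lambda/6)$.

**The case $\lambda=\infty$.** The difference $g(\rho_1J+\bar\rho_1Z)-g(\rho_2J+\bar\rho_1Z)$ is nonnegative. It is at least $c\varepsilon t^2$ when $|Z|\le1$ and $J\le t+1$. Replacing $\bar\rho_1$ by $\bar\rho_2$ in its second term changes its mean by $O(\varepsilon t)$. Hence
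$$k(m_1-m_2)\ge c\varepsilon kL\gg\sqrt{kL}.$$
By Chebyshev's inequality and (12), the threshold $k(m_1+m_2)/2$ separates the scores of all but $o_P(N)$ vertices, with cluster 1 above it. Every vertex in cluster 2 has in-degree zero w.o.p. Ordering first by in-degree therefore preserves this separation, and the risk tends to zero. ∎

### C.2 Proof of Theorem 4.1(ii)

Use (W) if $\beta<\ell$, and (A) otherwise. Since $\mu=0$, the value $h_j=\alpha_a(\xi_j)$ does not depend on $a$. Put
$$\psi(h)=\frac n2\sum_a\bar\Phi\Big(\frac{t_a-h}{v_a}\Big).$$
For fixed $h$, the term $a=1$ gives $\psi(h)\ge N(k/N)^{3/2+o(1)}\ge N^\eta$. For fixed $\delta>0$, the hazard bound gives $\psi(h+\delta)/\psi(h-\delta)\to\infty$.

By Lemma A.2(d), w.o.p. $D_j$ lies between the numbers of indices $i$ with $A_{ij}>t_{z_i}+\zeta$ and with $A_{ij}\ge t_{z_i}-\zeta$. Both counts are binomial given observation $j$. Equation (1) and Chernoff's inequality show that w.o.p., for every $j$,
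$$h_j\ge h+2\delta\ \Longrightarrow\ D_j\ge\tfrac12\psi(h+\delta),\qquad
h_j\le h-2\delta\ \Longrightarrow\ D_j\le2\psi(h-\delta).$$
Every vertex of the first kind is therefore ranked above every vertex of the second kind.

If $\beta\to\beta_0<\infty$, the limiting laws of $h_j$ in the two clusters are $\mathcal N(0,2)$ and $\mathcal N(-\beta_0,2)$. Take $h=-\beta_0/2$ and let $\delta\downarrow0$. The risk tends to $\Phi(-\beta_0/\sqrt8)$. If $\beta\to\infty$, take $h$ fixed and then let $h\to-\infty$. The risk tends to zero.

Finally, (8) also holds for procedures that observe the coordinates. The one-vertex problem is then to distinguish $\mathcal N_d(0,\Sigma)$ from $\mathcal N_d(0,b\Sigma)$. The likelihood-ratio test thresholds $X_i^\top\Sigma^{-1}X_i$, whose laws are $\chi_d^2$ and $b\chi_d^2$. By the central limit theorem, its error is $\Phi(-\varepsilon\sqrt{d/8})+o(1)$. ∎

### C.3 Proof of Corollary 4.2

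Here $\beta=2\gamma$ and $\gamma\ge\ell$, so (A) holds, with $\Lambda^2\sim4kL|\mu|^2/(3d)$. If instead $b=1$, then (S) holds. Both sparse statements follow from Theorem 3.1.

In the dense range under (A), every vertex in cluster 2 has in-degree zero w.o.p. The affinities (1) in rows from cluster 1 do not contain the term $2\nu w_j$. The lower bound in Appendix C.2, applied to those rows alone, shows that w.o.p. every vertex in cluster 1 with $u_j\ge-R$ has positive in-degree, for each fixed $R$. Letting $R\to\infty$ proves the claim. ∎

### C.4 Proof of Proposition 4.3

For a candidate cluster $B$, the difference of the two within-cluster edge counts is
$$\sum_{i}\sum_{j\in S_i}(\mathbf 1_B(i)+\mathbf 1_B(j)-1).$$
Subtracting its permutation mean leaves $\sum_{j\in B}(D_j-k)$. The permutation variance of this sum is proportional to $|B|(N-|B|)$. Thus maximizing $Z_d$ amounts to maximizing
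$$\frac{\big|\sum_{j\in B}(D_j-k)\big|}{k\sqrt{|B|(N-|B|)}}.$$
If both clusters have at least $\delta N$ members, this ratio is at most $1/\delta$.

By (2), the hub set $\mathcal H$ receives all but $o_P(kN)$ edges. Since $|\mathcal H|=o_P(N)$, the ratio at $B=\mathcal H$ tends to infinity in probability. For each $\delta>0$, with probability tending to one, every maximizer therefore has a cluster smaller than $\delta N$. ∎
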